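# QUADRATIC TEAM PROBLEMS WITH DISCRETE ACTION SPACES: SHARP BOUNDS FOR LOCAL OPTIMALITY TESTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much can be certified by comparing a team strategy with its neighbors. The teams are static, with finitely many states, integer actions, and a quadratic cost with a fixed positive definite matrix $Q$ and a random linear term. If $Q$ is not scaled diagonally dominant, it has a finite critical exponent $p>2$. The worst-case loss of a strategy that is optimal within distance $r$ is then of exact order $r^{2-p}$. With at most $n$ equally likely states, the worst-case radius needed to certify optimality is of exact order $n^{1/p}$. Every $p>2$ occurs for a multimodular load-sharing cost with three players.

**Key words.** team theory, multimodularity, person-by-person optimality, local search, diagonal stability

**AMS subject classifications.** 93A14, 93E20, 90C10

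## 1. Introduction

In 1962 Radner [13] showed that, for a static team with a convex differentiable cost and under a finiteness condition, a strategy is optimal once no single player can improve it. Such a strategy is called person-by-person optimal (pbpo). With integer actions the implication fails, and joint deviations have to be examined.

De Waal and van Schuppen [6] proposed multimodularity as a substitute for convexity. For a team with two players and three equally likely states, they showed that a strictly pbpo strategy is optimal if none of twelve neighbors is better [6, Corollary 3.10]. They left open the extension to more players. They also observed that, for a suitable quadratic cost, the integer optimum can lie arbitrarily far from the continuous one.

The positive results known to us rest on discrete convexity. Comparison with all points at distance one certifies a minimum of an integrally convex function (Favati and Tardella [7]). This covers two-player multimodular teams with any finite information structure, through the link with $L^\natural$-convexity (Murota [11]). It also covers diagonally dominant quadratic costs (see Tamura and Tsurumi [14]). Bauso and Pesenti [2] give conditions under which deviations by small groups suffice for binary actions. On the negative side, an ill-conditioned quadratic function can have distant integer minima (see, for instance, [5, Lemma E.4]).

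Here we fix the cost matrix and ask how much harm the information structure can do. Our leading example has three processors that share a demand $\zeta_0$ and have preferred loads $\zeta_i$:

$$C(u,\omega)=\big(u_1+u_2+u_3-\zeta_0(\omega)\big)^2+\lambda\sum_{i=1}^3\big(u_i-\zeta_i(\omega)\big)^2,\qquad\lambda>0. \tag{1.1}$$

The usual strong convexity argument shows that a pbpo strategy has bounded loss, and that with $n$ equally likely states it lies within distance $O(\sqrt n)$ of an optimal one. We know of no earlier determination of the true rates. For finite teams whose positive definite cost matrix is not scaled diagonally dominant, we identify an exponent $p\in(2,\infty)$ and prove the following, with matching upper and lower bounds:

- the worst-case loss of a strategy that is optimal within distance $r$ is of order $r^{2-p}$, so no neighborhood of fixed radius certifies optimality;
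- with at most $n$ equally likely states, the required radius and the distance between the integer and continuous optima are both of worst-case order $n^{1/p}$.

The multimodular cost (1.1) realizes every $p>2$ as $\lambda$ ranges over $(0,1)$.

Several ideas come from elsewhere. The condition that defines $p$ is a nonstrict form of diagonal stability in a Hölder norm (Pastravanu and Voicu [12]). Restrictions on first and second moments that hold for all information structures are familiar in quadratic games [3, 10], whereas we need the exact tail. Our separation argument resembles the duality for correlated equilibria in Hart and Schmeidler [8]. Integrability beyond the exponent two, with sharpness shown by self-similar distributions, has a model in elliptic equations (Meyers [9]; Astala, Faraco, and Székelyhidi [1]).

Section 2 describes the model. Section 3 contains the main theorem and its application to (1.1), and section 4 concludes. The appendix proves the facts about matrices and integer quadratic minimization that we use.

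## 2. Quadratic team problems

Let $Q$ be a symmetric positive definite $N\times N$ matrix, with least eigenvalue $\kappa$ and greatest eigenvalue $\Lambda$. A *$Q$-team* consists of a finite state space $\Omega$ with positive probabilities, an observation function $h_i$ on $\Omega$ for each player $i$, and a cost

$$C(u,\omega)=u^TQu-2\xi(\omega)^Tu,\qquad u\in\mathbf Z^N,$$

where $\xi:\Omega\to\mathbf R^N$ is arbitrary. Terms independent of $u$ are ignored.

A *node* is a pair $x=(i,y)$ with $y\in h_i(\Omega)$. Its weight is $\pi_x=\mathcal P(h_i=y)$. We write $X$ for the set of nodes and $\pi(B)=\sum_{x\in B}\pi_x$, so that $\pi(X)=N$. In formulas involving a node $x$, the letter $i$ denotes its player.

A strategy is a vector $\gamma\in\mathbf Z^X$. For any $\gamma\in\mathbf R^X$, the action vector $\gamma(\omega)$ has components $\gamma_i(\omega)=\gamma_{(i,h_i(\omega))}$. The expected cost is

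$$J(\gamma)=\gamma^TH\gamma-2b^T\gamma,$$

where $H$ is symmetric and, for $x=(i,y)$,

$$(H\gamma)_x=\pi_x\,E[(Q\gamma(\omega))_i\mid h_i=y],\qquad b_x=\pi_x\,E[\xi_i\mid h_i=y].$$

Every $b\in\mathbf R^X$ arises from some $\xi$. Since $\gamma^TH\gamma=E[\gamma(\omega)^TQ\gamma(\omega)]$, we have

$$\kappa\sum_x\pi_x\gamma_x^2\le\gamma^TH\gamma\le\Lambda\sum_x\pi_x\gamma_x^2. \tag{2.1}$$

We put $G=H^{-1}$. The optimum for real actions is $\gamma^c=Gb$. For any functions $\varphi_i:\mathbf R\to\mathbf R$, conditioning on the observations gives

$$E\sum_i\varphi_i(\gamma_i(\omega))\,(Q\gamma(\omega))_i=\sum_x\varphi_i(\gamma_x)\,(H\gamma)_x. \tag{2.2}$$

**Definition 2.1.** *A strategy $\alpha$ is $r$-optimal if $J(\alpha)\le J(\gamma)$ for all strategies $\gamma\ne\alpha$ with $\|\gamma-\alpha\|_\infty\le r$. It is strictly $r$-optimal if these inequalities are strict. Its loss is $J(\alpha)-\min_{\mathbf Z^X}J$.*

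The function $J$ is separable and convex in the coordinates of any one player. A (strictly) 1-optimal strategy is therefore (strictly) pbpo. Comparing a pbpo strategy $\alpha$ with $\alpha\pm e_x$, where $e_x$ is a unit vector, gives

$$|(H\alpha-b)_x|\le\tfrac12Q_{ii}\pi_x\le\tfrac12\Lambda\pi_x. \tag{2.3}$$

Ties can always be removed. Replacing $b$ by $(1-\epsilon)b+\epsilon H\alpha$, with $0<\epsilon<1$, changes $J(\gamma)-J(\alpha)$ into

$$(1-\epsilon)\big(J(\gamma)-J(\alpha)\big)+\epsilon(\gamma-\alpha)^TH(\gamma-\alpha). \tag{2.4}$$

An $r$-optimal $\alpha$ then becomes strictly $r$-optimal, and an optimal $\alpha$ becomes the unique optimum.

**Definition 2.2.** *Let $r$ and $n$ be positive integers.*

1. *$L_Q(r)$ is the supremum of the loss of an $r$-optimal strategy, over all $Q$-teams.*
2. *$R_Q(n)$ is the least positive integer $r$ such that $r$-optimality implies optimality in every $Q$-team with at most $n$ states, all equally likely.*
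3. *$D_Q(n)$ is the supremum, over the teams in part 2, of the $\|\cdot\|_\infty$-distance from $\gamma^c$ to the set of optimal strategies.*

## 3. Sharp bounds for a class of team problems

All three quantities are governed by one number, defined in terms of $Q$ alone.

**Definition 3.1.** *A real number $p\ge2$ is admissible for $Q$ if there are $a_1,\dots,a_N>0$ such that*

$$\sum_ia_i|u_i|^{p-2}u_i\,(Qu)_i\ge0\qquad\text{for all }u\in\mathbf R^N. \tag{3.1}$$

*The critical exponent $p(Q)$ is the supremum of the admissible numbers.*

We call $Q$ *scaled diagonally dominant* if there are $w_1,\dots,w_N>0$ with

$$Q_{ii}w_i\ge\sum_{j\ne i}|Q_{ij}|w_j,\qquad i=1,\dots,N. \tag{3.2}$$

The symbols $\lesssim$, $\gtrsim$, $\asymp$, and $O(\cdot)$ hide positive constants that depend only on $Q$ and on the exponents under discussion. They never depend on the team.

**Lemma 3.2.**

1. *We have $p(Q)>2$. If $Q$ is scaled diagonally dominant, every $p\ge2$ is admissible. Otherwise $p(Q)<\infty$.*
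2. *If $p=p(Q)<\infty$, then $p$ is admissible, and there is a nonempty finite list $\mathcal U$ of nonzero vectors with*
$$\sum_{u\in\mathcal U}|u_i|^{p-2}u_i\,(Qu)_i=0,\qquad i=1,\dots,N. \tag{3.3}$$
3. *If $p$ is admissible and $2\le q<p$, there are $a_i'>0$ such that, for all $u$,*
$$\sum_ia_i'|u_i|^{q-2}u_i(Qu)_i\ge\sum_i|u_i|^q.$$
4. *If $p>2$ is admissible, there are functions $\varphi_i$ with $|\varphi_i(t)|\lesssim|t|^{p-1}$ such that, for all $u$,*
$$\sum_i\varphi_i(u_i)(Qu)_i\ge\sum_{i:\,|u_i|>1}u_i^2.$$

*Proof.* See Appendix A, Lemmas A.1–A.3. □

We can now state the main result.

**Theorem 3.3.** *Let $Q$ be symmetric, positive definite, and not scaled diagonally dominant, and let $p=p(Q)$. Then $2<p<\infty$, and for all positive integers $r$ and $n$,*

$$L_Q(r)\asymp r^{2-p},\qquad R_Q(n)\asymp n^{1/p},\qquad D_Q(n)\asymp n^{1/p}.$$

*A loss of order $r^{2-p}$ is attained by a strictly $r$-optimal strategy in a team with $O(r^p)$ equally likely states and $O(\log^3(2r))$ observations per player.*

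The proof needs two lemmas about teams. The first is a tail estimate that holds for every finite information structure. It gives the upper bounds, and it also controls the errors in our construction for the lower bounds.

**Lemma 3.4.** *Let $p>2$ be admissible. In a $Q$-team, let $B\subseteq X$ and $\gamma\in\mathbf R^X$ satisfy $|(H\gamma)_x|\le A\pi_x$ for $x\in B$ and $(H\gamma)_x=0$ for $x\notin B$. Then*

$$\sum_x\pi_x|\gamma_x|^q\lesssim A^q\pi(B)\qquad(2\le q<p), \tag{3.4}$$

$$\sum_{x:\,|\gamma_x|>T}\pi_x\gamma_x^2\lesssim A^p\pi(B)\,T^{2-p}\qquad(T>0). \tag{3.5}$$

*Proof.* By Lemma 3.2(3), identity (2.2), and Hölder's inequality,

$$\sum_x\pi_x|\gamma_x|^q\lesssim A\sum_{x\in B}\pi_x|\gamma_x|^{q-1}\le A\,\pi(B)^{1/q}\Big(\sum_x\pi_x|\gamma_x|^q\Big)^{1-1/q}.$$

This gives (3.4). Taking $q=\max(2,p-1)$ and using Hölder's inequality again, we get

$$\sum_{x\in B}\pi_x|\gamma_x|^{p-1}\lesssim A^{p-1}\pi(B).$$

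Now apply Lemma 3.2(4) and (2.2) to $\gamma/T$:

$$T^{-2}\sum_{|\gamma_x|>T}\pi_x\gamma_x^2\le T^{-1}\sum_x\varphi_i(\gamma_x/T)(H\gamma)_x\lesssim T^{-p}A\sum_{x\in B}\pi_x|\gamma_x|^{p-1}.$$

The last two displays give (3.5). □

The second lemma constructs an information structure in which a unit change at one likely observation moves the continuous optimum by order $2^K$ on a set of probability of order $2^{-pK}$.

**Lemma 3.5.** *Let $p=p(Q)<\infty$. For every sufficiently large integer $K$ there is an information structure with $\asymp2^{pK}$ equally likely states and $O(K^3)$ observations per player, together with a node $x$ and a vector $\psi\in\mathbf R^X$, such that $\|\psi\|_1=1$ and*

$$|\psi^TGe_x|\gtrsim2^K,\qquad G_{xx}\lesssim1,\qquad\psi^TG\psi\lesssim2^{pK}.$$

*Proof.* Take $\mathcal U$ from Lemma 3.2(2) and append the negative of each of its members. The summand of (3.3) is even in $u$, so the sums over $u_i>0$ and over $u_i<0$ now vanish separately. After a common rescaling, all nonzero coordinates of members of $\mathcal U$ have modulus in $[2^{-s},1/2]$, for some integer $s\ge1$.

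We use two large integers $M$ and $k_0$, and take $K>2s+k_0$. Implied constants do not depend on $M$ or $k_0$ until these are fixed in step 3.

*Step 1: The information structure.* Let $n_0=\lceil M^22^{pK}\rceil$, and give $\Omega=\mathcal U\times\{1,\dots,n_0\}$ the uniform distribution. For $\omega=(u,k)$, put

$$t(\omega)=(n_0/k)^{1/p},\qquad z(\omega)=t(\omega)\,u.$$

Then $\mathcal P(t>a)\le a^{-p}$ for $a>0$, and hence $Et\lesssim1$.

For $0\le j<K$ let

$$\epsilon_j=\frac1{M\,(1+\min(j,K-j))^2},\qquad\text{so that}\quad\sum_j\epsilon_j\le\frac4M.$$

Divide $(2^j,2^{j+1}]$ into $1/\epsilon_j$ equal intervals of the form $(a,a']$. These intervals and their mirror images are the *cells of level $j$*. The cells of level $K$ are $\pm(2^K,\infty)$, and the *central cell* is $[-1,1]$. There are $O(MK^3)$ cells.

Player $i$ observes the cell that contains $z_i(\omega)$. If $X_j$ is the set of nodes of level $j$, then

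$$\pi(X_j)\le N2^{-pj}. \tag{3.6}$$

Consider a cell $\pm(a,a']$ of level $j<K$, and put

$$\nu=n_0\big(a^{-p}-(a')^{-p}\big)\asymp n_0\epsilon_j2^{-pj}.$$

If $u_i$ has the sign of the cell, then $z_i(u,k)$ lies in the cell exactly when

$$n_0(|u_i|/a')^p\le k<n_0(|u_i|/a)^p.$$

The number of such $k$ differs from $\nu|u_i|^p$ by at most one. Moreover,

$$\nu\epsilon_j\gtrsim\frac{2^{p(K-j)}}{(1+K-j)^4}\gtrsim1, \tag{3.7}$$

so $\nu\gtrsim M$. For large $M$, each of these counts is therefore of order $\nu$, and

$$\pi_x\asymp\nu/|\Omega|\asymp\epsilon_j2^{-pj}\qquad(x\in X_j,\ j<K). \tag{3.8}$$

*Step 2: An approximate solution of $Hd=0$.* Define $d\in\mathbf R^X$ by letting $d_x$ be the endpoint of the cell of $x$ nearest to zero, with $d_x=0$ for the central cell. Then $|d_i(\omega)|\le\min(t(\omega),2^K)$.

Let $x\in X_j$ with $s\le j<K-s$. In a state $(u,k)$ where $x$ is observed, every nonzero coordinate of $z$ lies in a cell of some level $j'$ with $|j'-j|\le s$. Such a level satisfies $j'<K$ and $\epsilon_{j'}\le(1+s)^2\epsilon_j$. Hence

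$$d(\omega)=z(\omega)+O(\epsilon_j2^j)=\frac{d_x}{u_i}\,u+O(\epsilon_j2^j).$$

Summing over these states gives

$$|\Omega|\,(Hd)_x=d_x\,\nu\sum_{u\in\mathcal U:\ u_id_x>0}|u_i|^p\,\frac{(Qu)_i}{u_i}+O(2^j)+O(\nu\epsilon_j2^j).$$

The sum vanishes by the choice of $\mathcal U$. By (3.7) and (3.8),

$$|(Hd)_x|\lesssim\epsilon_j2^j\pi_x\qquad(x\in X_j,\ s\le j<K-s). \tag{3.9}$$

Split $Hd$ according to its nodes:

$$Hd=f^{\rm low}+\sum_{s\le j<K-s}f^j+f^{\rm high}.$$

Here $f^j$ is supported on $X_j$, $f^{\rm high}$ on the levels at least $K-s$, and $f^{\rm low}$ on the central nodes and the levels below $s$.

We have $|f^{\rm high}_x|\lesssim2^K\pi_x$, on a set of weight $O(2^{-pK})$. We also have $\|f^{\rm low}\|_1\lesssim Et\lesssim1$. Every node in the support of $f^{\rm low}$ has weight $\gtrsim1/M$. For central nodes this holds because they are observed whenever $t\le2$, and for the others it follows from (3.8).

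*Step 3: The low part accounts for most of $d$.* Let $j^*=K-k_0$. Choose a player $i$ with $u_i\ne0$ for some $u\in\mathcal U$. Let $S$ consist of this player's nodes with positive cells of level $j^*$. All these cells occur, so $\pi(S)\asymp2^{-pj^*}$. Put $\psi_x=\pi_x/\pi(S)$ on $S$ and $\psi_x=0$ elsewhere. Then $\psi^Td\ge2^{j^*}$.

For any $\gamma$ and any $T>0$,

$$|\psi^T\gamma|\le T+\frac1{T\pi(S)}\sum_{|\gamma_x|>T}\pi_x\gamma_x^2.$$

Take $\gamma=Gf^j$ and $T=\epsilon_j2^{j^*}$. By (3.6) and (3.9), estimate (3.5) applies with $A^p\pi(B)\lesssim\epsilon_j^p$. It gives $|\psi^TGf^j|\lesssim\epsilon_j2^{j^*}$, and so

$$\sum_j|\psi^TGf^j|\lesssim2^{j^*}/M.$$

By the Cauchy–Schwarz inequality and (3.4) with $q=2$,

$$|\psi^TGf^{\rm high}|\lesssim\big(2^{pj^*}2^{(2-p)K}\big)^{1/2}=2^{j^*}2^{-(p/2-1)k_0}.$$

Since $p>2$, we can fix $M$ and $k_0$, depending only on $Q$, so that the left sides of the last two displays are each at most $2^{j^*}/4$. Then

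$$\psi^TGf^{\rm low}\ge2^{j^*}/2\gtrsim2^K.$$

As $\|f^{\rm low}\|_1\lesssim1$, some node $x$ in the support of $f^{\rm low}$ has $|\psi^TGe_x|\gtrsim2^K$.

Finally, (2.1) implies $f^TGf\le\kappa^{-1}\sum_yf_y^2/\pi_y$ for every $f$. Thus $G_{xx}\le1/(\kappa\pi_x)\lesssim1$ and $\psi^TG\psi\le1/(\kappa\pi(S))\lesssim2^{pK}$. □

*Proof of Theorem 3.3.* By Lemma 3.2, $2<p<\infty$ and $p$ is admissible.

*Upper bounds.* Let $\alpha$ be $r$-optimal and let $\beta$ be optimal. By (2.3), Lemma 3.4 applies with $B=X$ and $A=\Lambda$ to both $d=\beta-\alpha$ and $d=\beta-\gamma^c$. In either case,

$$\sum_{|d_x|>T}\pi_xd_x^2\lesssim T^{2-p}\qquad(T>0). \tag{3.10}$$

With at most $n$ equally likely states, every $\pi_x$ is at least $1/n$. If $d\ne0$, the choice $T=\|d\|_\infty/2$ gives $\|d\|_\infty^p\lesssim n$. This proves the upper bounds for $R_Q$ and $D_Q$.

For the loss, take $d=\beta-\alpha$ and $g_x=\operatorname{sgn}(d_x)\max(|d_x|-r,0)$. The strategy $\beta-g$ is within distance $r$ of $\alpha$. Therefore, by (2.1) and (2.3),

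$$J(\alpha)-J(\beta)\le J(\beta-g)-J(\beta)=g^THg-2g^T(H\beta-b)\le\Lambda\sum_x\pi_x\big(g_x^2+|g_x|\big).$$

Since $g$ is an integer vector, $|g_x|\le g_x^2$. Now (3.10) with $T=r$ gives $L_Q(r)\lesssim r^{2-p}$.

*Lower bounds.* Take the structure of Lemma 3.5, and put

$$\rho=\frac{|\psi^TGe_x|}{G_{xx}}\gtrsim2^K,\qquad\delta=\frac{\rho^2}{32\,\psi^TG\psi}\gtrsim2^{(2-p)K}.$$

Lemma A.4 converts this sensitivity of the continuous problem into a local minimum of the integer problem. With $\ell=\delta$, it provides a linear term $b$ and a $(\rho/4)$-optimal strategy with loss $\delta$. By (2.4) we can make this strategy strictly $(\rho/4)$-optimal while its loss stays above $\delta/2$.

Given $r$, choose $K$ with $2^K\asymp r$ and $\rho/4\ge r$. This proves the lower bound for $L_Q$ and the last sentence of the theorem. Given a large $n$, choose the largest $K$ with $|\Omega|\le n$. Then $2^K\asymp n^{1/p}$ and $R_Q(n)>\rho/4$.

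With $\ell=0$, Lemma A.4 provides two optimal strategies more than $\rho/4$ apart. One of them is more than $\rho/8$ from $\gamma^c$. By (2.4) with small $\epsilon$, we can make it the unique optimum and keep this inequality. Hence $D_Q(n)\ge\rho/8$.

For bounded $n$ it suffices that $R_Q(n)\ge1$ and $D_Q(n)\ge1/2$. The latter follows by giving $\gamma^c$ a half-integer coordinate. □

The examples do not require large data. After translating the actions so that the locally optimal strategy is zero, (2.3) allows us to take $|\xi_i|\le Q_{ii}/2$.

The hypothesis on $Q$ cannot be dropped. The proof of the upper bounds works for every admissible $p>2$. If $Q$ is scaled diagonally dominant, then $L_Q(r)$ therefore decays faster than every power of $r$, and $R_Q(n)$ and $D_Q(n)$ grow more slowly than every positive power of $n$. This covers all positive definite $2\times2$ matrices, since $w_i=Q_{ii}^{-1/2}$ satisfies (3.2). The power laws thus require at least three players.

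We return to (1.1), whose matrix is $Q_\lambda=\lambda I+\mathbf 1\mathbf 1^T$. Every linear term can be obtained by a choice of $\zeta$.

**Corollary 3.6.** *The three-player cost (1.1) is multimodular in every state.*

1. *If $\lambda\ge1$, every 1-optimal strategy is optimal.*
2. *If $0<\lambda<1$, the conclusions of Theorem 3.3 hold for $Q_\lambda$, where $p$ is the unique solution in $(2,\infty)$ of*
$$\lambda=g(p):=\max_{1/2\le s\le1}\frac{(2s-1)(1-2s^{p-1})}{1+2s^p}.$$
*Every $p>2$ arises from exactly one $\lambda\in(0,1)$.*

*Proof.* By [6, Definition 3.1], a quadratic function on $\mathbf Z^3$ with matrix $Q$ is multimodular exactly when $v^TQv'\le0$ for all distinct $v,v'$ in $\{-e_1,\ e_1-e_2,\ e_2-e_3,\ e_3\}$. For such pairs, both $v^Tv'$ and $(\mathbf 1^Tv)(\mathbf 1^Tv')$ are nonpositive.

If $\lambda\ge1$, then $H$ is diagonally dominant, since $H_{xx}=(\lambda+1)\pi_x$ and $\sum_{y\ne x}|H_{xy}|=2\pi_x$. A quadratic function whose matrix is diagonally dominant with nonnegative diagonal is directed discrete midpoint convex, a property unaffected by linear terms. For such a function a minimum within distance one is global [14, Theorem 5.2 and Corollary 3.3]. This proves part 1.

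For part 2, averaging (3.1) over permutations of the players shows that we may take all $a_i=1$. By homogeneity and symmetry it suffices to test $u=(1,-s,-t)$ with $|s|,|t|\le1$. The left side of (3.1) is then

$$\lambda(1+|s|^p+|t|^p)+(1-s-t)\big(1-|s|^{p-2}s-|t|^{p-2}t\big).$$

If $s\le0$, or $t\le0$, or $s+t\le1$, both factors in the second term are nonnegative. In the remaining case, convexity shows that replacing $s$ and $t$ by their mean does not increase the expression. So $p$ is admissible exactly when $\lambda\ge g(p)$.

The function $g$ is continuous, $g(2)=0$, and $g<1$. For $p>2$ the maximum is positive and is attained at some $s\in(1/2,1)$, where the quotient increases strictly with $p$. Hence $g$ is strictly increasing. For fixed $s<1$ the quotient tends to $2s-1$ as $p\to\infty$, so $g(p)\to1$.

It follows that $p(Q_\lambda)=g^{-1}(\lambda)<\infty$. By Lemma 3.2(1), Theorem 3.3 applies. □

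Numerically, $\lambda=1/10$ gives $p\approx4.0$. The worst-case loss then decays roughly as $r^{-2}$, and the required radius grows roughly as $n^{1/4}$.

## 4. Conclusions

The neighborhood test of de Waal and van Schuppen has no extension of fixed radius to three-player multimodular teams with arbitrary finite information structures. This is already so for the cost (1.1) with any one value $\lambda\in(0,1)$. What remains for positive definite quadratic costs is an approximate certificate, whose error tends to zero with the radius, uniformly over finite information structures. Outside the scaled diagonally dominant class, Theorem 3.3 gives that error up to constant factors.

The proofs use that the cost is quadratic and that its matrix does not depend on the state. We have not determined the rates for other convex costs, nor the dependence of the constants on $Q$.

## Appendix A. The critical exponent and local minima

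We first prove Lemma 3.2. Write $F^p(u)$ for the vector with components $|u_i|^{p-2}u_i(Qu)_i$. It is homogeneous of degree $p$ in $u$ and jointly continuous in $p\ge2$ and $u$.

A *block* is a connected component of the graph on the players in which $i$ and $j$ are adjacent when $Q_{ij}\ne0$. Inequality (3.1) holds exactly when it holds on every block. The weights $a_i$ may therefore be rescaled separately on each block.

**Lemma A.1.** *Parts 1 and 2 of Lemma 3.2 hold.*

*Proof.* If $a^TF^p>0$ on the unit sphere, then by compactness the same is true for slightly larger exponents. Taking $p=2$ and $a=\mathbf 1$ gives $p(Q)>2$.

Suppose that (3.2) holds. Put $a_i=w_i^{2-p}$ and $u_i=w_iz_i$. Using $|z_i|^{p-1}|z_j|+|z_j|^{p-1}|z_i|\le|z_i|^p+|z_j|^p$, we get

$$a^TF^p(u)=\sum_{i,j}w_iw_jQ_{ij}|z_i|^{p-2}z_iz_j\ge\sum_iw_i\Big(Q_{ii}w_i-\sum_{j\ne i}|Q_{ij}|w_j\Big)|z_i|^p\ge0.$$

So every $p\ge2$ is admissible.

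Conversely, suppose that arbitrarily large $p$ are admissible. For each of them put $w_i=a_i^{-1/p}$ and $A_{ij}=Q_{ij}w_j/w_i$. Then (3.1) reads

$$\sum_i|z_i|^{p-2}z_i(Az)_i\ge0\qquad(z\in\mathbf R^N). \tag{A.1}$$

For $i\ne j$, the choice $z=e_i-\frac12\operatorname{sgn}(Q_{ij})e_j$ gives $|A_{ij}|\le2Q_{ii}+Q_{jj}$. Within a block, the ratios $w_j/w_i$ are thus bounded independently of $p$. After rescaling on blocks, $w$ converges along a sequence $p\to\infty$ to a positive vector.

Now take $z_i=1$ and $z_j=-t\operatorname{sgn}(Q_{ij})$ for $j\ne i$, where $0<t<1$. In the limit, (A.1) gives $Q_{ii}\ge t\sum_{j\ne i}|Q_{ij}|w_j/w_i$. Letting $t\to1$ gives (3.2), which proves part 1.

Let $p=p(Q)<\infty$. Take admissible exponents tending to $p$, with weights normalized to have maximum one on each block. A limit point $a\ge0$ of the weights satisfies (3.1) at $p$. If it had a zero component, there would be $i,j$ with $a_i>0=a_j$ and $Q_{ij}\ne0$. Then $u=e_i+te_j$ would give $Q_{ii}+tQ_{ij}\ge0$ for all real $t$, which is impossible. So $p$ is admissible.

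Finally, suppose that zero is outside the compact convex hull of $\{F^p(u):\|u\|_2=1\}$. Then some $a\in\mathbf R^N$ has $a^TF^p>0$ on the sphere, and $u=e_i$ shows that $a_i>0$. By the first paragraph an exponent larger than $p$ is admissible, a contradiction. Zero is therefore a finite convex combination of vectors $F^p(u)$ with $u\ne0$. Absorbing the positive coefficients into the vectors, by homogeneity, gives (3.3). □

For the next two lemmas let $p>2$ be admissible. Write its weights as $a_i=v_i^{p-2}$, normalized so that $\min_iv_i=1$.

**Lemma A.2.** *For $2\le q\le p$ and $u\in\mathbf R^N$,*

$$\sum_i|v_iu_i|^{q-2}u_i(Qu)_i\ge\kappa\vartheta\sum_i|v_iu_i|^{q-2}u_i^2,\qquad\text{where }\vartheta=\frac{2(p-q)}{q(p-2)}.$$

*In particular, part 3 of Lemma 3.2 holds.*

*Proof.* Let $\|u\|_{(q)}^q=\sum_iv_i^{-2}|v_iu_i|^q$. This is the $L^q$ norm of $(v_iu_i)_i$ for a measure that does not depend on $q$. Along the flow $\dot u=-Qu$,

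$$\frac d{dt}\|u\|_{(q)}^q=-q\sum_i|v_iu_i|^{q-2}u_i(Qu)_i.$$

For $t\ge0$, the operator $e^{-tQ}$ therefore has norm at most $1$ when $q=p$, and at most $e^{-\kappa t}$ when $q=2$. The same bounds hold on complex vectors, because $|z|^q$ is a constant multiple of $\int_0^{2\pi}|\operatorname{Re}(e^{\mathrm i\phi}z)|^q\,d\phi$.

The Riesz–Thorin theorem [4, Theorem 1.1.1] states that an operator with norms $M_2$ on $L^2$ and $M_p$ on $L^p$ has norm at most $M_2^\vartheta M_p^{1-\vartheta}$ on $L^q$, where $1/q=\vartheta/2+(1-\vartheta)/p$. Our $\vartheta$ satisfies this relation. Thus

$$\|e^{-tQ}u\|_{(q)}^q\le e^{-q\kappa\vartheta t}\|u\|_{(q)}^q.$$

Differentiating at $t=0$ proves the claim. □

At $q=p$ this inequality has no slack. To reach the endpoint, we let the exponent decrease slowly from $p$ to $2$ as the argument grows.

**Lemma A.3.** *For sufficiently small fixed $\epsilon>0$, let*

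$$m(t)=\Big(\frac{t^\epsilon}{1+t^\epsilon}\Big)^{(p-2)/\epsilon},\qquad\Phi(u)=\sum_im(v_i|u_i|)\,u_i(Qu)_i.$$

*Then $\Phi\ge0$ everywhere, and $\Phi(u)\gtrsim\|u\|_2^2$ when $\|u\|_\infty>1$. In particular, part 4 of Lemma 3.2 holds.*

*Proof.* Let $u\ne0$, and put

$$U=\max_iv_i|u_i|,\qquad\tau_i=\frac{v_i|u_i|}U,\qquad\theta=\frac{U^\epsilon}{1+U^\epsilon},\qquad q=p-\theta(p-2).$$

For $0<\tau\le1$,

$$\frac{m(\tau U)}{m(U)}=\tau^{p-2}\,(1-\theta+\theta\tau^\epsilon)^{-(p-2)/\epsilon}.$$

The function $\chi(y)=\log(1-\theta+\theta e^{-y})$ has $\chi(0)=0$ and $\chi'(0)=-\theta$, and $0\le\chi''\le\theta$ for $y\ge0$. Taylor's formula at $y=-\epsilon\log\tau$ gives

$$\frac{m(\tau U)}{m(U)}=\tau^{q-2}e^{-\eta},\qquad0\le\eta\le\tfrac12(p-2)\,\epsilon\theta\log^2\tau.$$

We have $|u_i|\le\tau_iU$, $|(Qu)_i|\lesssim U$, and $\tau\log^2\tau\le1$. Coordinates with $u_i=0$ contribute nothing. Hence

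$$\frac{\Phi(u)}{m(U)}\ge\sum_i\tau_i^{q-2}u_i(Qu)_i-c_1\epsilon\theta U^2,$$

with $c_1$ independent of $\epsilon$ and $u$.

Apply Lemma A.2, in which now $\vartheta=2\theta/q\ge2\theta/p$, and keep on its right side only a coordinate with $\tau_i=1$. The sum above is then at least $c_2\theta U^2$, where $c_2=2\kappa/(p\max_iv_i^2)$. For $\epsilon\le c_2/(2c_1)$ we obtain

$$\Phi(u)\ge\tfrac12c_2\,\theta\,m(U)\,U^2\ge0.$$

If $\|u\|_\infty>1$, then $U>1$, so $\theta\ge1/2$ and $m(U)\ge2^{-(p-2)/\epsilon}$. This gives the second claim. Since $m(t)\le t^{p-2}$, a constant multiple of $t\,m(v_i|t|)$ serves as $\varphi_i(t)$. □

The last lemma concerns an arbitrary positive definite quadratic form on a lattice.

**Lemma A.4.** *Let $H$ be a symmetric positive definite matrix indexed by a finite set $X$, and let $G=H^{-1}$. Let $x\in X$ and $\psi\in\mathbf R^X$ satisfy $\|\psi\|_1\le1$ and $\psi^TGe_x\ne0$. Put*

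$$\rho=\frac{|\psi^TGe_x|}{G_{xx}},\qquad\sigma=\psi^TG\psi,\qquad\delta=\frac{\rho^2}{32\sigma}.$$

*For every $\ell\in[0,\delta]$ there are $b\in\mathbf R^X$ and $\alpha,\beta\in\mathbf Z^X$ such that, for $J(\gamma)=\gamma^TH\gamma-2b^T\gamma$,*

1. *$\beta$ minimizes $J$ on $\mathbf Z^X$, and $J(\alpha)=J(\beta)+\ell$;*
2. *$\alpha$ is $(\rho/4)$-optimal, and $\|\alpha-\beta\|_\infty>\rho/4$.*

*Proof.* We find a slab in which every lattice point is expensive, and then balance the costs on its two sides. Replacing $\psi$ by $-\psi$ if necessary, assume that $\psi^TGe_x>0$.

*Step 1: A gap.* Put $V_\tau(\gamma)=\gamma^TH\gamma-2\tau\psi^T\gamma$. For $k\in\mathbf Z$ and $\tau\in\mathbf R$, choose a minimizer $\gamma^{k,\tau}$ of $V_\tau$ on $\{\gamma\in\mathbf Z^X:\gamma_x=k\}$, and let $z_k(\tau)=\psi^T\gamma^{k,\tau}$. Adding the optimality inequalities for two values of $\tau$ shows that $z_k$ is nondecreasing.

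The real minimizer on the hyperplane $\gamma_x=k$ has the form $G(\tau\psi+\mu e_x)$. Solving for $\mu$ shows that it satisfies $\psi^T\gamma=\rho k+\sigma'\tau$, where $\sigma'=\sigma-\rho^2G_{xx}\in[0,\sigma]$. On this hyperplane, $V_\tau$ exceeds its real minimum by the squared $H$-distance to that point. Comparison with a rounding of that point gives

$$|z_k(\tau)-\rho k-\sigma'\tau|\le\Gamma, \tag{A.2}$$

where $\Gamma$ may depend on $H$ but not on $k$ or $\tau$.

Let $\eta=\rho/(8\sigma)$ and $I_k(\tau)=[z_k(\tau-\eta),\,z_k(\tau+\eta)]$. By (A.2), as $T\to\infty$,

$$\frac1T\int_0^T|I_k(\tau)|\,d\tau=\frac1T\Big(\int_{T-\eta}^{T+\eta}z_k-\int_{-\eta}^{\eta}z_k\Big)\longrightarrow2\eta\sigma'\le\frac\rho4.$$

For every positive integer $n$ there is consequently a $\tau$ with $\sum_{k=1}^n|I_k(\tau)|\le n\rho/3$.

Each $I_k(\tau)$ lies within $\Gamma'=\Gamma+\sigma\eta$ of $\rho k+\sigma'\tau$. Only those with $1\le k\le n$ can therefore meet the open interval

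$$(\sigma'\tau+\Gamma',\ \sigma'\tau+\rho n-\Gamma').$$

Removing them leaves at most $n+1$ intervals, of total length at least $2n\rho/3-2\Gamma'$. For large $n$ one of these is longer than $\rho/2$. Fix such an $n$ and its $\tau$, and let $z$ be the midpoint of that interval. Every $I_k(\tau)$, $k\in\mathbf Z$, then lies entirely below $z-\rho/4$ or entirely above $z+\rho/4$.

*Step 2: An expensive slab.* Let $\gamma\in\mathbf Z^X$ satisfy $|\psi^T\gamma-z|\le\rho/8$, and let $k=\gamma_x$. If $I_k(\tau)$ lies below $z-\rho/4$, take $\gamma'=\gamma^{k,\tau+\eta}$. From $V_{\tau+\eta}(\gamma)\ge V_{\tau+\eta}(\gamma')$ we get

$$V_\tau(\gamma)-V_\tau(\gamma')\ge2\eta\,\psi^T(\gamma-\gamma')\ge\eta\rho/4=\delta.$$

If $I_k(\tau)$ lies above $z+\rho/4$, the same lower bound $\delta$ follows with $\gamma'=\gamma^{k,\tau-\eta}$.

Put $J_\mu(\gamma)=V_\tau(\gamma)-2\mu\gamma_x$. Since $\gamma'_x=\gamma_x$, for every real $\mu$ we have

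$$J_\mu(\gamma)\ge\min_{\mathbf Z^X}J_\mu+\delta\qquad\text{whenever }|\psi^T\gamma-z|\le\rho/8. \tag{A.3}$$

*Step 3: Balancing.* Let $J^-(\mu)$ be the minimum of $J_\mu$ over the lattice points with $\psi^T\gamma<z-\rho/8$, and let $J^+(\mu)$ be its minimum over those with $\psi^T\gamma>z+\rho/8$. Both minima are attained. Both are finite concave functions of $\mu$, and hence continuous.

At the real minimizer of $J_\mu$ we have $\psi^T\gamma=\tau\sigma+\mu\psi^TGe_x$. As $\mu\to+\infty$, this point stays within a bounded distance of the second set, while its distance from the first tends to infinity. Thus $J^--J^+\to+\infty$. In the same way $J^--J^+\to-\infty$ as $\mu\to-\infty$.

Choose $\mu$ with $J^-(\mu)-J^+(\mu)=\ell$, and set $b=\tau\psi+\mu e_x$. Let $\alpha$ attain $J^-(\mu)$ and let $\beta$ attain $J^+(\mu)$. By (A.3), $\beta$ is a global minimizer. Since $\ell\le\delta$, every lattice point with $\psi^T\gamma\le z+\rho/8$ costs at least $J(\alpha)$. Every other lattice point $\gamma$, including $\beta$, satisfies

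$$\|\gamma-\alpha\|_\infty\ge\psi^T(\gamma-\alpha)>\rho/4.$$

This proves both statements. □
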